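# Constructing Recursive Programs from Example Computations That Do Not Show the Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user performs example computations, showing every instruction and test but no subroutine call or return. We give a polynomial-time method that constructs a recursive program from such examples and invents the subroutines itself. The examples must be complete, and routines must end by returning and pass results only through the displayed data. The user must also say whether proposed sequences of steps are paths through his flowchart. The constructed program reproduces every computation whose branches have each been shown once, so a program with t branches needs at most t corrections. It has no more instances of instructions than any program with the user's paths, calls not being counted.

The same method learns every simple deterministic language from membership and equivalence queries, in time polynomial in the grammar size and counterexample length, with simple deterministic grammars as its only hypotheses. Earlier polynomial methods needed either general context-free hypotheses or a sample that exercises every rule.

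## 1. INTRODUCTION

A flat example is a record of a computation that lists the instructions and tests performed but does not say where subroutines begin and end. It is what an observer sees when someone carries out a recursive algorithm by hand.

The autoprogrammer of Biermann and Krishnaswamy [1] constructs the shortest flowchart that executes a set of examples. It can produce recursive programs, but the user must divide the task into routines and announce every call. Its search is enumerative, and its convergence theorem gives no bound on the number of examples. Their paper ends with the aim of letting the user supply less detail.

Here the whole subroutine structure is left out. The system must recover an unbounded hidden stack, and it must also decide which occurrences of an instruction belong to the same place in the program. We show that both can be done in polynomial time under three assumptions:

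1. The user follows a fixed deterministic flowchart, shows his tests, and runs each example to its end.
2. A routine ends only by returning, and passes results to its caller only through the displayed data.
3. The user answers questions of the form "is this sequence of steps a path through your flowchart?"

Some help beyond the examples is needed. Without it, even programs with no calls cannot be predicted in polynomial time, under standard cryptographic assumptions [2].

Section 2 describes an example and the way questions are asked, and Section 3 gives the formalism. Section 4 presents the method and proves it sound and complete. The constructed program executes every recombination of the branches seen, and it has no more instances of instructions, apart from calls, than any program with the user's paths. Section 5 applies the method to simple deterministic languages, settling a problem that, as far as we know, has been open since the work of Ishizaka [3]. Section 6 shows how the questions can be kept close to real computations if a less convenient form of output is accepted.

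## 2. DOING AN EXAMPLE WITHOUT CALLS

Suppose the screen shows a binary tree with a cursor at its root. The instruction LOOK examines the vertex under the cursor and has outcome *leaf* or *fork*. The instructions DOWN, OVER and UP move the cursor to the left child, the right sibling and the parent. The user has this routine in mind:

```
WALK:  LOOK; if leaf then return;
       DOWN; call WALK; OVER; call WALK; UP; return.
```

On a tree with two leaves he performs six steps:

> fork down leaf over leaf up.

Nothing in this record says that the third and fifth steps are complete calls of the routine being demonstrated. A flowchart without calls can execute it, although no such flowchart has the same paths as WALK.

The system may now ask whether

> fork down fork down leaf over leaf up over leaf up

is also a path. It lets the user choose one instruction at a time. After each, it displays a stored snapshot of the memory that gives the outcome it wants. The answer is yes if the user chooses the listed instructions and then announces that he has finished. The system uses only steps that have occurred in examples, so suitable snapshots are always available.

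A question need not correspond to a run on any one input. We assume that the user follows his flowchart even when the data are changed under him.

From the six steps above and its questions, the method of Section 4 recovers WALK.

## 3. BASIC DEFINITIONS

Each instruction I is followed by one of finitely many mutually exclusive outcomes c, read from the memory. These are the minterms of [1]. The pair a = (I,c) is a *step*. A test that does not directly follow an instruction of the same routine is treated as an instruction that changes nothing, so the user must show it.

A *program* P consists of a finite set of *nodes*, a nonempty *start word* σ of nodes, and a set of *transitions* (A,a,β). Each node is an instance of an instruction. In a transition, A is a node, a is a step with the instruction of A, and β is a possibly empty word of nodes. There is at most one transition for each pair (A,a).

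The program keeps a stack, written with its top on the left. The transition (A,a,β) performs a and changes the stack Aγ to βγ. Let L(α) be the set of words of steps that take the stack α to the empty stack. Then L(αβ) = L(α)L(β), and no word of L(α) is a proper prefix of another. The words of L = L(σ) are the *paths* of P.

These programs are the flowcharts with recursive subroutines. A node A stands for "proceed from A until the current routine returns". Give each point of a flowchart a word as follows:

- An instruction gets its own node.
- A return gets the empty word ε.
- A call gets the word of the entry point followed by the word of the return point.

If this expansion does not terminate, no terminating run passes through that point, and transitions to it are dropped. Conversely, a node can be read as a routine that performs its instruction and then calls the nodes of β in order. Nodes therefore count instances of instructions other than calls and returns, and transitions count branches.

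A terminating computation of P on real data gives a path. Any other program having that path performs the same computation on the same data, because the top node dictates the instruction and the data dictate the outcome. We call P *complete* if every node A has a transition for each outcome of its instruction and L(A) is nonempty.

A *question* asks whether a word belongs to L.

A *code* is a nonempty set of words none of which is a proper prefix of another. We allow the code {ε}. A product of codes is a code. A word z of a code Y is *terse* in Y if no proper suffix of z belongs to Y. For any set R, define

> R/z = { f : fz ∈ R, and f′z ∉ R for every proper prefix f′ of f }.

A word *refutes* an equation U = V between sets if it belongs to exactly one side. Such a word also refutes one of U = U′ and U′ = V, for any set U′.

**Lemma 1.** Let X and Y be codes, let z be terse in Y, and let U, U′, V and R be any sets of words.

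(a) If u refutes XU = XV, then a suffix of u refutes U = V.

(b) If u refutes UV = U′V, then a prefix of u refutes U = U′.

(c) (XY)/z = X. If f refutes R/z = X, then f′z refutes R = XY for some prefix f′ of f.

For (a) and (b), factor u according to the side that contains it. The relevant factor cannot belong to the corresponding set on the other side.

For (c), suppose gz = xy with x ∈ X and y ∈ Y. Since y is not a proper suffix of z, the word x is a prefix of g. Thus the set {g : gz ∈ XY} contains X, and each of its members has a prefix in X. As X is a code, the members with no proper prefix in the set are exactly those of X. This gives (XY)/z = X. Finally, whether f belongs to R/z depends only on which words f′z belong to R. If R and XY agreed on all these words, R/z and X would agree on f. ∎

## 4. THE SYNTHESIS METHOD

Let S be a nonempty finite set of paths, called the examples, each of length at most m. A *position* is a place in a particular example: its beginning, its end, or a point between two steps. For a position i, let x_i be the part of the example before i, and put

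> R_i = { v : x_i v ∈ L }.

This is a code, and it contains the rest of the example. Let z_i be the shortest suffix of that rest which belongs to R_i. It is terse in R_i and can be found by questions.

A *segment* is a pair (i,j) of positions in one example with i ≤ j. There are at most N = |S|(m+1)² segments. Write y(i,j) for the steps between the two positions, and define

> Q(i,j) = R_i / z_j.

Membership of a word f in Q(i,j) is decided by at most |f|+1 questions.

The segment is *admissible* if y(i,j) ∈ Q(i,j). In that case Q(i,j) is a code, and it contains ε exactly when i = j. If (i,l) is admissible and i ≤ j ≤ l, then no proper prefix f of y(i,j) has f z_l ∈ R_i. It follows that

> Q(j,l) = { g : y(i,j) g ∈ Q(i,l) },  (∗)

and in particular (j,l) is admissible.

An admissible segment is a *block* if R_i = Q(i,j)R_j. A block behaves like a complete call of a routine whose paths are Q(i,j). A word refuting this equation is a *witness* against the segment.

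The method begins by supposing that every admissible segment is a block. It keeps two things:

- A set of *candidates*, initially all admissible segments. A candidate is removed only when a witness against it has been found, and that witness is stored.
- A set of *tests*, initially all the words y(i,j), including ε.

Two candidates are *equivalent*, written ~, if their sets Q agree on all tests. Blocks are never removed, and blocks with the same Q are always equivalent.

The method seeks the following three conditions.

**C1.** If (i,l) is a candidate and i < l, then (i+1,l) is a candidate.

**C2.** If two equivalent nonempty candidates (i,l) and (i′,l′) begin with the same step, then (i+1,l) ~ (i′+1,l′).

**C3.** If (i,l) ~ (i′,l′) and (i,j) is a candidate with i < j < l, then for some j′ between i′ and l′ the segment (i′,j′) is a candidate, (i,j) ~ (i′,j′), and (j,l) ~ (j′,l′).

A *repair* either removes a candidate by finding a witness against it, or adds a test that separates two equivalent candidates. A failure of C3 shows only that one of several suppositions is false. The next lemma finds one that is.

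**Lemma 2.** If one of C1, C2 and C3 fails, a repair can be found in time polynomial in N and the length of the stored words. The new witness or test is longer than the longest stored word by at most 3m.

Suppose C1 fails at (i,l), and let a be the first step of this segment. By (∗), the segment (i+1,l) is admissible, so it has a stored witness v. By (∗) again, av is a witness against (i,l).

Suppose next that C1 holds and C2 fails, with common first step a. Some test v separates (i+1,l) from (i′+1,l′). By (∗), av separates (i,l) from (i′,l′).

Suppose finally that C1 holds and C3 fails. Then (j,l) is a candidate. Put X = Q(i,j) and Z = Q(j,l). A word refuting any one of the following equations gives a repair:

> (1) R_i = X R_j
>
> (2) R_j = Z R_l
>
> (3) Q(i,l) = Q(i′,l′)
>
> (4) R_{i′} = Q(i′,l′) R_{l′}.

We list six more equations and show how a refutation of each gives a refutation of an earlier one.

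> (5) Q(i′,l′) = XZ.

A word f refuting (5) refutes either (3) or Q(i,l) = XZ. In the second case Lemma 1(c) gives a word f′z_l refuting R_i = XZR_l. That word refutes (1), or by Lemma 1(a) one of its suffixes refutes (2).

> (6) R_{i′} = XZR_{l′}.

A word refuting (6) refutes (4), or by Lemma 1(b) one of its prefixes refutes (5).

The word y(i′,l′) belongs to Q(i′,l′). If it is not in XZ, it refutes (5) and we are finished. Otherwise there is a position j′ between i′ and l′ with y(i′,j′) ∈ X.

> (7) R_{j′} = Z R_{l′}.

If v refutes (7), then y(i′,j′)v refutes (6), since X is a code.

> (8) R_{i′} = X R_{j′}.

A word refuting (8) refutes (6), or by Lemma 1(a) one of its suffixes refutes (7).

> (9) Q(i′,j′) = X
>
> (10) Q(j′,l′) = Z.

By Lemma 1(c), a refutation of (9) gives one of (8), and a refutation of (10) gives one of (7).

The segment (j′,l′) is a candidate by C1. Since j′ does not satisfy C3, there are three cases.

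- If (i′,j′) is not admissible, then y(i′,j′) refutes (9).
- If (i′,j′) has been removed, its witness refutes (8), or by Lemma 1(b) a prefix of that witness refutes (9).
- If (i′,j′) is a candidate, then some test refutes (9) or (10).

Each case leads back to one of (1) to (4). The word grows by at most m at each of at most three places: on leaving (9) or (10), on leaving (7), and on leaving (5). Membership in every set involved can be decided with polynomially many questions, so the required prefixes and suffixes can be found by trying them all. ∎

The synthesis is now

```
find every z_i and every admissible segment;
while one of C1, C2, C3 fails, make a repair;
read off the program H(S) as described below.
```

Every added test increases the number of classes into which the tests divide the admissible segments. There are therefore at most N added tests and at most N removals. Stored words have length at most m + 6mN, and the loop takes time polynomial in |S| and m.

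To read off the program, note that the segment from any position to the end of its example is a block. So for each position i other than an end there is a least position e(i) > i such that (i,e(i)) is a candidate. Call this candidate a *unit*, and write [i] for its equivalence class. The *spelling* of a candidate is defined by

> ⟨l,l⟩ = ε,  ⟨i,l⟩ = [i] ⟨e(i),l⟩ for i < l.

This makes sense because e(i) ≤ l and, by C1, (e(i),l) is a candidate. If (i,j) and (i,l) are candidates with j ≤ l, induction on j − i gives

> ⟨i,l⟩ = ⟨i,j⟩ ⟨j,l⟩.  (∗∗)

**Lemma 3.** Equivalent candidates have the same spelling.

Use induction on the sum of their lengths. If one candidate is empty, so is the other, because ε is a test. If both are units, the claim is the definition.

Otherwise call them (i,l) and (i′,l′), where j = e(i) < l. Condition C3 gives j′ with (i,j) ~ (i′,j′) and (j,l) ~ (j′,l′). The induction hypothesis applies to both pairs, and (∗∗) finishes the proof. ∎

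The nodes of H(S) are the classes [i]. If a is the step following position i, the node [i] has the instruction of a and the transition

> ( [i], a, ⟨i+1,e(i)⟩ ).

The start word is the spelling of a whole example.

Three points show that this is well defined.

- If [i] = [i′], the test y(i,e(i)) belongs to Q(i′,e(i′)), so it begins a word of R_{i′}. All words of R_{i′} begin with the same instruction. Each node therefore has one instruction.
- By C2 and Lemma 3, there is at most one transition for each node and step.
- All whole examples are blocks with Q = L, so they have the same spelling.

For any nonempty candidate (i,l), equation (∗∗) shows that the step following i changes the stack ⟨i,l⟩ to ⟨i+1,l⟩.

Consider the example of Section 2, with positions 0 to 6. The segments (0,6), (2,3) and (4,5) are blocks with Q = L, so they stay equivalent. The segment (2,3) cannot be divided into two nonempty parts. Hence C3 fails as long as any (0,j) with 0 < j < 6 is a candidate, and the one-step word *leaf* is a witness against each of these. The unit at position 0 becomes the whole example. Writing W for its class, and D, O, U for the classes of the three cursor moves, we obtain

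> (W, leaf, ε), (W, fork, DWOWU), (D, down, ε), (O, over, ε), (U, up, ε).

This is WALK.

**Theorem 1.** Let S be a nonempty finite set of paths, of length at most m, of a program with path set L. Using questions about L, the method constructs H(S) in time polynomial in |S| and m. For every program P with path set L:

1. Every path of P that uses only transitions used by S is a path of H(S). In particular, H(S) executes every example.
2. H(S) has no more nodes and no more transitions than P. Its start word and the words in its transitions have length at most m.

The running time was established above. Run P on the examples. Suppose that at position i its stack is Aγ, and let r(i) be the first later position at which the stack is γ. Then y(i,r(i)) ∈ L(A) and

> R_i = L(A)L(γ) = L(A) R_{r(i)}.

By Lemma 1(c), the segment (i,r(i)) is a block with Q(i,r(i)) = L(A). All blocks obtained in this way from the same node A are equivalent candidates. By Lemma 3 they have a common spelling, which we call θ(A). Extend θ to words by concatenation.

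Suppose the transition (A, a, B₁…B_s) is used at i. The segment (i+1,r(i)) is a candidate by C1, and it consists of consecutive blocks for B₁, …, B_s. By (∗∗) its spelling is θ(B₁…B_s). Thus in H(S) the step a changes the stack θ(A) to θ(B₁…B_s). In the same way, the start word of H(S) is θ(σ).

Now take any path of P made of transitions used by S. By induction along the path, H(S) has stack θ(γ) whenever P has stack γ. Both finish with the empty stack, which proves part 1.

The node [i] is the first letter of θ(A), where A is the top node of P at i. So the nodes of H(S) are images of nodes of P, and its transitions are images of transitions of P. A spelling is no longer than its segment. This proves part 2. ∎

The next theorem bounds the number of times the user must correct the system. Begin with S empty and with a program that has no paths. Whenever some example received so far is not a path of the current program, add one such example to S and construct H(S) again. Call this a *correction*.

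**Theorem 2.** Let P have t transitions, and let w₁, w₂, … be any sequence of its paths. If questions about the paths of P are answered, the system makes at most t corrections. Its last program executes every w_k. Every program it constructs has no more nodes than any program with the paths of P.

By Theorem 1, an example added to S uses a transition of P that no earlier member of S used. This can happen at most t times. After the last correction no example fails. The bound on nodes is part 2 of Theorem 1. ∎

The sequence in Theorem 2 may consist only of computations on real data. It need not contain every path.

Theorem 1 also covers random examples. Among s+1 independent examples from one distribution, at most t use a transition that none of the others uses. By symmetry, the program constructed from the first s fails on the last with probability at most t/(s+1).

**Corollary.** Let P be complete. Suppose that S uses every transition of P, or that H(S) is the last program of Theorem 2 for a sequence listing all paths of P. Then H(S) has exactly the paths of P. Among all programs with these paths it has the fewest nodes and the fewest transitions.

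In both cases every path of P is a path of H(S). Conversely, let v be a path of H(S), and let x be its longest prefix that begins a path of P.

Suppose x is not itself a path of P. Then P has a next instruction I after x. By completeness, every step with instruction I extends x to the beginning of a path of P. The next instruction of H(S) after x is therefore also I, and v continues with one of these steps. This contradicts the choice of x.

So x is a path of both programs, and hence v = x. Minimality follows from Theorem 1. ∎

A user whose program is complete thus knows when he has finished: it is enough to have shown each branch once.

For programs without calls, these results correspond to Angluin's algorithms for finite automata [4, 5]. If no questions are allowed, finding the smallest finite-state machine for even one trace is NP-hard [6]. Papazov and Flammarion [7] study convergence in the limit when a finite control is hidden from the observer. Sakakibara [8] learns context-free grammars in polynomial time when the nesting is displayed.

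Two ingredients above are borrowed. The set Q(i,j) is a form of Ishizaka's test for membership in the language of a nonterminal [3]. Condition C3 reflects the splitting rule of Korenjak and Hopcroft [9] and the unique factorization of prefix codes, which underlie refinement algorithms and normal forms for grammars that are already known [10, 11].

The new step is Lemma 2. It enforces factorization for an unknown program using only segments of the given examples, even when those examples leave most of the program unexplored.

## 5. SIMPLE DETERMINISTIC LANGUAGES

A *simple deterministic grammar* [9] has rules A → aβ, where a is a terminal and β is a word of nonterminals, with at most one rule for each A and a. It is a program in which all steps share one instruction and the start word is a single node.

A membership query is a question in our sense. An equivalence query submits a grammar. If its language differs from the target, the reply is a *counterexample*, a word belonging to exactly one of the two.

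Ishizaka [3] learned these languages in polynomial time by submitting general context-free grammars. Tajima, Tomita, Wakatsuki and Terada [12] obtained simple deterministic grammars from membership queries and a sample that uses every rule. They reduced learning with ordinary equivalence queries to finding such a sample. The following theorem needs neither the larger class of hypotheses nor the sample.

**Theorem 3.** There is a deterministic algorithm that exactly learns the language of any simple deterministic grammar from membership and equivalence queries. If the grammar has n nonterminals and t rules, and counterexamples have length at most m, the time is polynomial in t and m. Every hypothesis is a simple deterministic grammar with at most n+1 nonterminals. At most t of the counterexamples belong to the target language.

Begin with a grammar that has no rules, and afterwards submit H(S). If its start word is Kγ, add one start symbol with a rule leading to aβγ for each transition (K,a,β).

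A counterexample in L is added to S, and the synthesis starts again. The proof of Theorem 1 uses only C1, C2, C3 and the fact that removals and separations have been justified by words. It therefore remains valid if extra repairs are made. Hence there are at most t counterexamples in L, and every hypothesis has at most n+1 nonterminals.

It remains to show that a path v of H(S) outside L yields a repair.

Choose one unit in each node K, and let Q_K be its set Q. For a candidate (i,l) with spelling K₁…K_s, let Π(i,l) be the code Q_{K₁}⋯Q_{K_s}. We claim that any word u refuting

> R_i = Π(i,l) R_l  (†)

yields a repair. There is no such word when s = 0. Otherwise put j = e(i) and consider the four sets

> R_i,  Q(i,j)R_j,  Q_{K₁}R_j,  Q_{K₁}Π(j,l)R_l.

The word u distinguishes two consecutive sets.

- If they are the first two, u is a witness against (i,j).
- If they are the middle two, Lemma 1(b) gives a prefix of u that separates (i,j) from the chosen unit of K₁.
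- If they are the last two, Lemma 1(a) gives a suffix of u refuting (†) for (j,l), and we use induction on s.

This proves the claim.

Now take the derivation forest of v in H(S). Call a vertex labelled K *good* if the word it derives belongs to Q_K. If every root is good, then v refutes (†) for a whole example.

Otherwise choose a vertex that is not good but whose children are all good. Suppose it has label K and derives af, where a is a step. Its transition comes from a unit (i,j) in K that begins with a, and f ∈ Π(i+1,j).

If af ∈ Q(i,j), this word separates (i,j) from the chosen unit of K. If not, then (∗) gives f ∉ Q(i+1,j). So f refutes R_{i+1}/z_j = Π(i+1,j), and Lemma 1(c) gives a word refuting (†) for (i+1,j).

In every case we obtain a repair by a word of length at most 2m. We make it and resume the synthesis loop. For a fixed S there are at most 2N repairs of all kinds, where N ≤ t(m+1)², and the earlier bound on stored words still holds. Since S changes at most t times, the algorithm stops in polynomial time. ∎

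Some authors allow at most two nonterminals on the right of a rule. To meet that convention, introduce a nonterminal [α] for each nonempty suffix α of the start word or of the word in a transition. Give [Kγ] the rule [Kγ] → a[β][γ] for each transition (K,a,β), omitting empty brackets. The hypotheses then have more nonterminals but are still simple deterministic and of polynomial size.

## 6. QUESTIONS THAT STAY CLOSE TO THE EXAMPLES

A question in Section 4 may join many pieces of examples, and the screen must be replaced at each junction. Two replacements per question suffice if the output may be a grammar that a parser uses to select the next instruction. The argument adapts the diagnosis method of Shapiro [13] and Ishizaka [3] to unfinished computations.

We allow one further kind of question. Given a word, the user names his next instruction, or answers "none" if the word is not a proper prefix of a path. If every node can return, he can answer by following his flowchart.

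**Theorem 4.** Let P have t transitions, and let its examples be paths of length at most m. There is a polynomial-time method for predicting the user's next move that errs on only polynomially many examples, in t and m. It asks questions of the two kinds above, each a concatenation of at most three pieces of examples. Its output is a context-free grammar, not necessarily a program.

The nonterminals are the nonempty admissible segments of S, and the start symbol is a whole example. Begin with all rules φ → a, φ → aψ and φ → ψχ, where a is a step occurring in S. There are at most 3N³ of them.

Call a rule *safe* if its segments are blocks and Q(φ) contains the product on the right, each segment being replaced by its set Q. In the proof of Theorem 1, each executed node A has a block with Q = L(A). By the same reasoning, each nonempty suffix γ of σ, or of the word in a used transition, has a block with Q = L(γ). So the safe rules generate every path made of transitions used by S.

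After a word u, the predictor may stop if u is generated. It may choose the instruction of a if the start symbol derives a string beginning with ua. It takes any such move, found by parsing.

Suppose it errs on an example w. If w is not generated, add it to S and start again. Provided safe rules are never deleted, this happens at most t times.

Otherwise the right move was available, and the predictor chose a wrong one after some prefix u of w. Take a smallest derivation tree supporting that choice. If the choice was the instruction of a, call the ancestors of this last leaf *open*, and ignore the vertices to their right. The remaining nonterminal vertices are *finished*.

Let a vertex have label (i,j) and cover the piece f of u.

- A finished vertex is good if f ∈ Q(i,j).
- An open vertex is good if no prefix of f is in Q(i,j) and the user's next instruction after x_i f is that of a.

These conditions, and admissibility, need only questions of at most three pieces. The root is not good. Find a vertex that is not good but whose open and finished children are good, and delete its rule.

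For a block, an open vertex is good exactly when fb is a prefix of a word of Q(i,j) for some step b with the instruction of a. This follows from R_i = Q(i,j)R_j. Since every set Q involved is nonempty, a safe rule with good children has a good parent. The deleted rule is therefore not safe. There are at most 3N³ deletions for each S, which proves the theorem. ∎

## 7. DISCUSSION

Under the three assumptions of Section 1, the user of an autoprogrammer need not design its subroutines. One appearance of each branch, together with polynomially many questions, lets the system find them. This holds whatever the instructions do to the data and however often an instruction is repeated in the program.

The minimality proved here is limited in two ways. It compares programs with the same paths, not all programs with the same input-output behavior. It also counts nodes and transitions but not calls, whose number is only bounded by (t+1)m. The polynomial bound on questions has high degree, and the method has not been implemented.

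The proofs do not cover fragmentary examples, a halt from inside a subroutine, or a result returned without appearing on the screen. With hidden results, the paths remaining at a position form a union of several products, and Lemma 1(c) no longer recovers the routine. That case leads to general deterministic pushdown machines, and we leave it open.

## REFERENCES

[1] A. W. Biermann and R. Krishnaswamy, "Constructing programs from example computations," *IEEE Transactions on Software Engineering* SE-2 (1976), 141–153.

[2] M. Kearns and L. Valiant, "Cryptographic limitations on learning Boolean formulae and finite automata," *Journal of the ACM* 41 (1994), 67–95.

[3] H. Ishizaka, "Polynomial time learnability of simple deterministic languages," *Machine Learning* 5 (1990), 151–164.

[4] D. Angluin, "A note on the number of queries needed to identify regular languages," *Information and Control* 51 (1981), 76–87.

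[5] D. Angluin, "Learning regular sets from queries and counterexamples," *Information and Computation* 75 (1987), 87–106.

[6] R. C. Dumitru, R. Yoshinaka and A. Shinohara, "Learning deterministic finite-state machines from the prefixes of a single string is NP-complete," arXiv:2601.12621 (2026).

[7] H. Papazov and N. Flammarion, "Learning algorithms in the limit," *Conference on Learning Theory* (2025), arXiv:2506.15543.

[8] Y. Sakakibara, "Learning context-free grammars from structural data in polynomial time," *Theoretical Computer Science* 76 (1990), 223–242.

[9] A. J. Korenjak and J. E. Hopcroft, "Simple deterministic languages," *Seventh Annual Symposium on Switching and Automata Theory* (1966), 36–46.

[10] Y. Hirshfeld, M. Jerrum and F. Moller, "A polynomial algorithm for deciding bisimilarity of normed context-free processes," *Theoretical Computer Science* 158 (1996), 143–159.

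[11] C. Bastien, J. Czyzowicz, W. Fraczak and W. Rytter, "Prime normal form and equivalence of simple grammars," *Theoretical Computer Science* 363 (2006), 124–134.

[12] Y. Tajima, E. Tomita, M. Wakatsuki and M. Terada, "Polynomial time learning of simple deterministic languages via queries and a representative sample," *Theoretical Computer Science* 329 (2004), 203–221.

[13] E. Y. Shapiro, *Algorithmic Program Debugging*, MIT Press, 1983.
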